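# Tuning the PAC-Bayes Prior at Every Temperature: Sharp Risk Bounds for Gibbs Classifiers over Linear Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs Classifiers whose prior and posterior are both tuned on the training sample. We consider linear separators in $\mathbb R^d$, the hard loss and a fixed log-concave reference distribution. We show that the reference can be reweighted by any non-increasing function of the empirical risk, chosen after seeing the data, and then used as a PAC-Bayes prior. In particular, under any data distribution and with probability $1-\delta$, the Boltzmann posteriors at all temperatures simultaneously have generalisation gap $O(\sqrt{\widehat L\,\Xi/n}+\Xi/n)$. Here $\widehat L$ is the empirical risk and $\Xi=d+\ln\ln(e+n\widehat L)+\ln(1/\delta)$. The bound involves neither the temperature, nor a prior volume, nor the logarithmic factors of VC theory, and its iterated logarithm cannot be removed. For a standard Gaussian reference and data separable with margin $\rho$, the dimension can be replaced by $d_\rho=\min\{n,d,\sqrt d/\rho,\sqrt{\ln(e+n\rho^2)}/\rho^2\}$. For $n,d\ge2$ and $\rho\le1/4$, we prove that $d_\rho/n$ is the exact order of the worst-case expected risk of a random consistent separator.

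## 1 Introduction

Many learning methods do not commit to one classifier. They spread weight over a whole family, favouring the members that make few mistakes on the sample. PAC-Bayes theory [2, 3] assesses such a weighting, the posterior, through the risk of its Gibbs Classifier (GC), which draws a new member for each prediction. The risk is bounded in terms of the empirical risk and of the divergence from a prior that does not depend on the sample.

This divergence can be arbitrarily large even in simple problems: with a fixed prior, the standard bound cannot establish that thresholds on a line are learnable [10]. Catoni [3] and Lever et al. [4] reduce it by pairing a Boltzmann posterior, built on the empirical risk, with a Boltzmann prior built on the true risk. Oneto, Ridella and Anguita [1] sharpen this analysis, select the inverse temperature $\gamma$ from a grid on the basis of the data, and illustrate the method on linear separators with the hard loss. Their bounds deteriorate as $\gamma/n$ grows, so they eventually penalise a better fit to the sample. This raises two questions, already for linear separators. How much can the GC really overfit when the temperature is chosen freely? And how much of the prior can be tuned on the data?

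In this paper we answer both questions, up to universal constants, for log-concave reference distributions. The whole shape of the weighting can be tuned, provided that it is non-increasing in the empirical risk. The cost in the complexity term is the dimension plus an iterated logarithm, whatever the input distribution and the label noise.

Section 2 recalls the known bounds. In Section 3 we introduce a geometric index of the reference distribution and bound it in terms of dimension and margin. Section 4 contains the main result (Theorem 4), which holds for any class of classifiers with a bounded index. In Section 5 we show that the iterated logarithm and the dependence on the margin are both necessary.

## 2 State-of-the-art Results

Let $\mathcal D_n=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$ and $Y_i\in\{-1,1\}$, be an i.i.d. sample from an unknown distribution $\mu$. Let $\mathcal F$ be a set of classifiers with a jointly measurable loss $\ell(f,Z)\in\{0,1\}$. We write $L(f)=\mathbb E\,\ell(f,Z)$ and $\widehat L(f)=\frac1n\sum_i\ell(f,Z_i)$. For a distribution $Q$ on $\mathcal F$, their averages over $f\sim Q$ are $L(G_Q)$ and $\widehat L(G_Q)$. We denote the Kullback-Leibler divergence by $\mathtt{KL}$, and its Bernoulli version by $\mathtt{kl}$. The letters $c$ and $C$ stand for positive universal constants.

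A reference probability distribution $\nu$ on $\mathcal F$ is fixed before seeing the data. We call a probability distribution **monotone** if it has the form $\psi(\widehat L(f))\,\nu(df)$ with $\psi\ge0$ non-increasing. The function $\psi$ may depend on $\mathcal D_n$. Examples are:

- the Boltzmann posteriors $Q^\gamma(df)\propto e^{-\gamma\widehat L(f)}\nu(df)$ for $\gamma\ge0$;
- their limit $Q^\infty$;
- the truncations $T_r=\nu(\,\cdot\mid n\widehat L\le r)$, for those $r\in\{0,\dots,n\}$ for which they are defined.

Every monotone distribution is a mixture of truncations.

By *linear separators* we mean $\mathcal F=\mathbb R^d$ with the hard loss $\ell(w,(X,Y))=\mathbf 1\{Y\langle w,X\rangle\le0\}$. A bias is obtained by appending a constant feature. Since the loss is scale invariant, a standard Gaussian $\nu$ is equivalent to the uniform distribution on directions. We say that $\mu$ has *margin* $\rho$ if some unit vector $w^*$ satisfies $Y\langle w^*,X\rangle\ge\rho\|X\|>0$ almost surely.

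The localised analysis gives the following bound for a tuned temperature.

**Theorem 1** ([1]). *Fix $\gamma_1,\dots,\gamma_m$. With probability at least $1-2m\delta$, for each of these values, $Q=Q^\gamma$ satisfies*
$$n\,\mathtt{kl}[\widehat L(G_Q)\|L(G_Q)]\le\gamma|L(G_Q)-\widehat L(G_Q)|+\gamma\sqrt{\ln(1/\delta)/2n}+\ln(2\sqrt n/\delta).$$

Later work permits an empirical Boltzmann distribution to serve as the prior [5, 6, 7]. Like Theorem 1, those bounds become trivial as $\gamma/n$ grows. The bounds of [8, 9] remain informative at low temperature, but they depend on the logarithm of the reference volume of the good classifiers. For linear separators this quantity is unbounded even when $d$ and $n$ are fixed. To our knowledge, the best distribution-free bound that covers all temperatures comes from uniform convergence.

**Theorem 2** ([11], in the form given in [12]). *If $\mathcal F$ has VC dimension $d\le n/2$, then with probability at least $1-\delta$ every $f\in\mathcal F$ satisfies*
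$$|L(f)-\widehat L(f)|\le C\sqrt{\frac{L(f)\,[d\ln(e/L(f))+\ln(1/\delta)]}{n}}+C\,\frac{d\ln(n/d)+\ln(1/\delta)}{n}.$$

Uniform bounds for linear separators cannot avoid logarithms. For example, spread $\mu$ evenly over about $2n/\ln n$ positive points on a circle. With high probability one point is unobserved, and a line can cut off that point alone. See [13] for a detailed study of uniform convergence for halfspaces.

Logarithm-free guarantees are known for other learning rules. These include stable compression schemes and the hard-margin SVM [14, 15, 16], and a specially designed agnostic learner [17]. For general VC classes, no rule that outputs a member of the class can have them [12].

## 3 Measuring the Sensitivity of the Reference Distribution

For a finite indexed family $A$ of examples, let $K(A)$ be the set of classifiers that make no error on $A$, and let $V(A)=\nu(K(A))$. We say that the **deletion index** is at most $D$ if, for almost every sample of size $2n$ from $\mu$, every subfamily $A$ with $V(A)>0$ satisfies
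$$\sum_{i\in A}\varepsilon_i\le D,\qquad\text{where }\ \varepsilon_i=1-\frac{V(A)}{V(A\setminus\{i\})}.\tag{1}$$
Volume ratios of this kind underlie the average-case analysis of the GC in [18]. Here they are controlled in the worst case. Note that (1) concerns only subfamilies that can be classified without error, even when $\mu$ is noisy.

Recall that $d_\rho=\min\{n,\ d,\ \sqrt d/\rho,\ \sqrt{\ln(e+n\rho^2)}/\rho^2\}$.

**Theorem 3.** *Consider linear separators in $\mathbb R^d$.*

1. *If $\nu$ has a log-concave density, the deletion index is at most $2d$ for every $\mu$ and $n$.*
2. *If $\nu$ is standard Gaussian and $\mu$ has margin $\rho$, the deletion index is at most $5d_\rho$.*

*Proof.* Fix $A$ with $V=V(A)>0$ and put $u_i=Y_iX_i/\|X_i\|$. The set $K=K(A)$ is an open convex cone. Let $Q=\nu(\cdot\mid K)$, and let $m\in K$ be the mean of $Q$. Below we only consider indices with $\varepsilon_i>0$. Two distinct such indices have $u_i\ne\pm u_j$.

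Restrict $\nu/V$ to $K(A\setminus\{i\})$, and let $\varphi_i$ be the density of $\langle w,u_i\rangle$ under this measure. Marginals of log-concave functions are log-concave [22], so $\varphi_i$ is log-concave. It has mass $1$ on $(0,\infty)$ and mass $\varepsilon_i/(1-\varepsilon_i)$ on $(-\infty,0)$. Hence it is positive and continuous at $0$. Put $a_i=\varphi_i(0)$.

For $v\in K$ and $t>0$, the set $K+tv\subset K$ misses each slab $\{0<\langle w,u_i\rangle\le t\langle v,u_i\rangle\}$. This slab has $Q$-mass $ta_i\langle v,u_i\rangle+o(t)$. Two slabs overlap in mass $O(t^2)$, because the two-dimensional marginals of $Q$ have bounded densities. Therefore
$$\sum_ia_i\langle v,u_i\rangle\le\liminf_{t\downarrow0}\frac{1-Q(K+tv)}{t}.\tag{2}$$

*Part 1.* Let $p$ be the density of $\nu$. Since $K+tm=(1-t)K+tm$, a change of variables and log-concavity give
$$Q(K+tm)\ge(1-t)^d\,\mathbb E_{w\sim Q}\big[(p(m)/p(w))^t\big]\ge(1-t)^d .$$
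The last step uses Jensen's inequality and $\ln p(m)\ge\mathbb E_Q\ln p$. By (2), $\sum_ia_i\langle m,u_i\rangle\le d$.

The function $F_i(x)=\int_{-\infty}^x\varphi_i$ is log-concave, so $\varphi_i/F_i$ is non-increasing. Thus, for $x>0$,
$$\varphi_i(x)\le a_iF_i(\infty)/F_i(0)=a_i/\varepsilon_i .$$
A probability density on $(0,\infty)$ bounded by $B$ has mean at least $1/(2B)$. Hence $\langle m,u_i\rangle\ge\varepsilon_i/(2a_i)$, and $\sum_i\varepsilon_i\le2d$.

*Part 2.* Now $\varphi_i(x)e^{x^2/2}$ is log-concave, so $\varphi_i(x)\le a_ie^{\beta x-x^2/2}$ for some real $\beta$. Integrating over the half-line where $\beta x\le0$ gives $\varepsilon_i\le a_i\sqrt{\pi/2}$. Moreover,
$$Q(K+tw^*)=\mathbb E_Q\,e^{-t\langle w,w^*\rangle-t^2/2}\ge1-t\|m\|-t^2/2 .$$
So (2) gives $\rho\sum_ia_i\le\|m\|$, and therefore
$$\sum_i\varepsilon_i\le\sqrt{\pi/2}\;\|m\|/\rho .$$

We bound $\|m\|$ in two ways. Since $K$ is a cone, $\|m\|^2\le\mathbb E_Q\|w\|^2=d$. Also $e^{\|m\|^2}\le\mathbb E_Qe^{\langle m,w\rangle}\le e^{\|m\|^2/2}/V$, so $\|m\|^2\le2\ln(1/V)$.

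To bound $V$, note that $K$ contains $(t/\rho)w^*+B$, where $B=\{w:|\langle w,u_i\rangle|<t\text{ for all }i\in A\}$. Šidák's inequality [23] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Together with the symmetry of $B$, it gives
$$V\ge e^{-t^2/(2\rho^2)}\nu(B)\ge e^{-t^2/(2\rho^2)}(1-e^{-t^2/2})^{|A|}.$$
Taking $t^2=2\ln(e+|A|\rho^2)$ yields
$$\ln(1/V(A))\le3\rho^{-2}\ln(e+|A|\rho^2).\tag{3}$$
The two bounds on $\|m\|$, Part 1 and $\sum_i\varepsilon_i\le|A|\le2n$ together give the claim. □

We next use (1) to approximate a classifier at a prescribed resolution. Fix a sample of size $2n$ for which (1) holds. Let $E(f)$ be the set of indices on which $f$ errs, let $A(f)$ be its complement, and let $k(f)=|E(f)|$. There are finitely many error sets, so after discarding a $\nu$-null set we have $V(A(f))>0$ for every $f$.

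For $p\in(0,1]$, let $R$ contain each index independently with probability $p$. For $V(A)>0$, put
$$I_p(A)=\mathbb E\,[1/V(R\cap A)].$$
A **$p$-approximation** of $f$ is obtained by drawing $R$ and then drawing $g\sim\nu(\cdot\mid K(R\cap A(f)))$. We denote its density with respect to $\nu$ by $\kappa_p(f,g)$.

The next lemma is a volume analogue of the random sampling arguments used for linear and convex programs [19, 20].

**Lemma 1.** *For every $H\ge D$:*

1. *$I_p(A)\le(p/p')^HI_{p'}(A)$ whenever $0<p'\le p\le1$;*
2. *$\kappa_p(f,g)\le\min\{I_p(A(f)),\,I_p(A(g))\}$;*
3. *a $p$-approximation $g$ of $f$ satisfies $\mathbb P\{|E(g)\setminus E(f)|>x\}\le2^He^{-px/2}$;*
4. *the measure $\Pi_p(dg)=(1-p)^{k(g)}I_p(A(g))\,\nu(dg)$ has total mass at most $1$.*

*Proof.* Write $R_A=R\cap A$. Differentiating the polynomial $I_p(A)$ in $p$ and applying (1) to $R_A$ gives
$$p\,\frac{d}{dp}I_p(A)=\mathbb E\sum_{i\in R_A}\Big[\frac1{V(R_A)}-\frac1{V(R_A\setminus\{i\})}\Big]\le H\,I_p(A).$$
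This proves Part 1.

We have $g\in K(R\cap A(f))$ exactly when $R$ misses $E(g)\setminus E(f)$. Hence
$$\kappa_p(f,g)=(1-p)^{|E(g)\setminus E(f)|}\,I_p(A(f)\cap A(g)).$$
Part 2 follows because $I_p(A)$ increases with $A$. Part 1 and $1-p\le(1-p/2)e^{-p/2}$ give
$$\kappa_p(f,g)\le2^He^{-p|E(g)\setminus E(f)|/2}\,\kappa_{p/2}(f,g),$$
and integration over $g$ proves Part 3.

Finally, $\Pi_p$ is the expectation of $\nu(\cdot\mid K(R))$, with the outcomes $V(R)=0$ omitted. This proves Part 4. □

## 4 Tuning the Prior on the Training Sample

We can now state the main result. Put $\lambda(x)=\ln\ln(e+x)$.

**Theorem 4.** *Suppose that the deletion index is at most $D$, with $D\ge1$. With probability at least $1-\delta$, simultaneously for all monotone distributions $P$ and all distributions $Q$,*
$$|L(G_Q)-\widehat L(G_Q)|\le C\sqrt{\frac{\widehat L(G_Q)\,\Xi}{n}}+C\,\frac{\Xi}{n},\tag{4}$$
*where*
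$$\Xi=\mathtt{KL}[Q\|P]+D+\lambda\big(n\widehat L(G_Q)\big)+\ln(1/\delta).$$

Taking $P=Q$ and using Theorem 3 gives the following.

**Corollary 1.** *Consider linear separators in $\mathbb R^d$, a reference $\nu$ with a log-concave density, and any $\mu$. With probability at least $1-\delta$, every monotone $Q$, including $Q^\gamma$ for all $\gamma\in[0,\infty]$, satisfies (4) with*
$$\Xi=d+\lambda(n\widehat L(G_Q))+\ln(1/\delta).$$
*If $\nu$ is standard Gaussian and $\mu$ has margin $\rho$, then $d$ can be replaced by $d_\rho$.*

The proof uses priors defined on a double sample, as in [3], and a PAC-Bayes form of chaining, as in [21]. The difficulty is that the approximations of Lemma 1 are one-sided. They add few errors to $f$, but they may remove many, and so they need not be close to $f$.

We resolve this by stopping the chain the first time that an approximation removes many errors. This can only happen if classifiers much better than $f$ have substantial volume. Monotonicity then limits the weight given to $f$, so $f$ itself can be reached in one inexpensive step.

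Fix a sample of size $2n$ that satisfies (1), arranged in $n$ pairs. Independent uniform signs $\sigma=(\sigma_1,\dots,\sigma_n)$ select one example of each pair for training. Let $\widehat k(f)$ be the number of training errors of $f$. Let $\Gamma(f)=k(f)-2\widehat k(f)$ be the difference between its error counts on the two halves.

**Lemma 2.** *Draw $f$ from a distribution that is monotone for the training half and otherwise depends arbitrarily on $\sigma$. There is a universal $C_0\ge1$ such that, for all $b>0$ and $H\ge D\ge1$,*
$$\mathbb P\{k(f)\le b,\ |\Gamma(f)|>C_0\sqrt{bH}\}\le12e^{-H}.$$

*Proof.* Put $N=b/H$. Since $|\Gamma|\le k$, we may assume that $N$ exceeds a large universal constant $N_0$, provided that $C_0\ge\sqrt{N_0}$. Define
$$J=\lfloor\tfrac14\log_2N\rfloor,\qquad\Delta_j=2^{-j}b,\qquad p_j=4^{j+1}/N,\qquad M_j=e^{7(j+1)H}.$$
Then $p_J\le1$. Given $(\sigma,f)$, draw $g_0,\dots,g_J$ independently, with $g_j$ a $p_j$-approximation of $f$. Let $g_{-1}$ be a fictitious classifier that makes no errors.

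*Step 1: a change of measure.* For fixed $g,g'$, the difference $\Gamma(g)-\Gamma(g')$ is a Rademacher sum whose squared coefficients add up to at most $2|E(g)\triangle E(g')|$.

Now let $(g,g')$ be a random pair with $|E(g)\triangle E(g')|\le\Delta$ on an event $\mathcal E$. We say that the pair is *$M$-dominated on $\mathcal E$* if there is a measure $\Lambda$ of mass at most $M$, not depending on $\sigma$, such that
$$\mathbb P\{(g,g')\in\cdot\,,\ \mathcal E\mid\sigma\}\le\Lambda(\cdot)\quad\text{for every }\sigma.$$
In that case Fubini's theorem and Hoeffding's inequality [26] give
$$\mathbb P\{\mathcal E,\ |\Gamma(g)-\Gamma(g')|>x\}\le2Me^{-x^2/(4\Delta)}.\tag{5}$$

Let $\Pi=\Pi_{1/N}$, which does not depend on $\sigma$. By Lemma 1.1 and $(1-1/N)^{-2b}\le e^{4H}$,
$$\mathbf 1\{k(g)\le2b\}\,I_p(A(g))\,\nu(dg)\le(e^4pN)^H\,\Pi(dg)\qquad\text{for }1/N\le p\le1.\tag{6}$$
Lemma 1.2 then gives, for $0\le j\le J$ and every $f$,
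$$\mathbf 1\{k(g)\le2b\}\,\kappa_{p_j}(f,g)\,\nu(dg)\le M_j\,\Pi(dg).\tag{7}$$

Let $q$ be the density of $f$ given $\sigma$, and let $\widehat V(r)=\nu\{\widehat k\le r\}$. By monotonicity,
$$q(f)\le1/\widehat V(\widehat k(f)).\tag{8}$$
Every member of $K(A(f))$ has at most $\widehat k(f)$ training errors. Hence $q(f)\le1/V(A(f))=I_1(A(f))$. Since $N\le16^{J+1}$, (6) gives
$$\mathbf 1\{k(f)\le b\}\,q(f)\,\nu(df)\le(e^4N)^H\,\Pi(df)\le M_{J+1}\,\Pi(df).\tag{9}$$

*Step 2: a good event.* Put $B_s=\{g:k(g)\le s\}$. Let $\mathcal G$ be the event that $k(f)\le b$ and the following three conditions hold:

- (a) $|\Gamma(f)|\le\Delta_J/4$;
- (b) $\widehat V\big((s+\Delta_J/4)/2\big)\ge\nu(B_s)/2$ for every multiple $s$ of $\Delta_J/2$ in $[0,b)$;
- (c) $|E(g_j)\setminus E(f)|\le\Delta_j$ for $0\le j\le J$.

We bound the probability that $k(f)\le b$ and one of these conditions fails. Since $\Delta_J^2/b\ge H\sqrt N$, a fixed $g$ with $k(g)\le b$ has $|\Gamma(g)|>\Delta_J/4$ with probability at most $\zeta=2e^{-H\sqrt N/64}$.

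By (9), condition (a) contributes at most $(e^4N)^H\zeta$.

By Markov's inequality, except with probability $2\zeta$, at least half of the mass of $B_s$ satisfies $|\Gamma|\le\Delta_J/4$. On that part $\widehat k=(k-\Gamma)/2\le(s+\Delta_J/4)/2$. There are $2^{J+1}\le2N^{1/4}$ values of $s$, so (b) contributes at most $4N^{1/4}\zeta$. For large $N_0$, the contributions of (a) and (b) are each at most $e^{-H}$.

Finally, $p_j\Delta_j/2=2^{j+1}H$. By Lemma 1.3, condition (c) contributes at most $\sum_je^{-(j+1)H}\le2e^{-H}$. Altogether,
$$\mathbb P\big(\{k(f)\le b\}\setminus\mathcal G\big)\le4e^{-H}.\tag{10}$$
On $\mathcal G$ we also have $k(g_j)\le2b$ for all $j$, so (7) applies.

*Step 3: stopping the chain.* Let $\tau$ be the first $j\in\{0,\dots,J\}$ with $k(g_j)<k(f)-\Delta_j$, and let $\tau=J+1$ if there is none. On $\mathcal G$, for $-1\le j<\tau$,
$$|E(f)\triangle E(g_j)|=2|E(g_j)\setminus E(f)|+k(f)-k(g_j)\le3\Delta_j .$$
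Consider the chain $g_{-1},g_0,\dots,g_{\tau-1},f$. Its link number $j$ is $(g_{j-1},g_j)$ if $j<\tau$, and $(g_{j-1},f)$ if $j=\tau$. On $\mathcal G$, the two error sets in link $j$ differ in at most $9\Delta_j$ indices.

We claim that link $j$ is $M_j^2$-dominated on each of the events $\mathcal G\cap\{j<\tau\}$ and $\mathcal G\cap\{j=\tau\}$. Throughout, when $j=0$, the law of $g_{j-1}$ is a point mass, which takes the place of $M_j\Pi$.

For $j<\tau$ the claim follows from (7) and conditional independence. For $j=\tau=J+1$ it follows from (7) and (9).

It remains to treat $j=\tau\le J$. Let $s(f)$ be the largest multiple of $\Delta_j/2$ that does not exceed $k(f)-\Delta_j/2$. Then $s(f)>k(f)-\Delta_j$. Hence $\tau=j$ implies $g_j\in B_{s(f)}$, and in particular $0\le s(f)<b$. By (a),
$$\widehat k(f)\ge\frac{k(f)-\Delta_J/4}{2}\ge\frac{s(f)+\Delta_J/4}{2}.$$
So (b) and (8) give $q(f)\le2/\nu(B_{s(f)})$.

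Since $g_{j-1}$ and $g_j$ are independent given $(\sigma,f)$, the law of $(g_{j-1},f)$ on $\mathcal G\cap\{\tau=j\}$, given $\sigma$, is at most $M_j\Pi\otimes\Lambda_j$, where
$$\Lambda_j(df)=\mathbf 1\{k(f)\le b\}\,\frac{2}{\nu(B_{s(f)})}\Big[\int_{B_{s(f)}}\kappa_{p_j}(f,g)\,\nu(dg)\Big]\nu(df).$$
We read this expression as zero when $\nu(B_{s(f)})=0$. The measure $\Lambda_j$ does not depend on $\sigma$. Lemma 1.2 gives $\kappa_{p_j}(f,g)\le I_{p_j}(A(f))$, so the volume of $B_{s(f)}$ cancels:
$$\Lambda_j(df)\le2\cdot\mathbf 1\{k(f)\le b\}\,I_{p_j}(A(f))\,\nu(df).$$
By (6), the mass of $\Lambda_j$ is at most $2(e^44^{j+1})^H\le M_j$. This proves the claim.

*Step 4: summing the links.* Apply (5) on both events, for each $j$, with $M=M_j^2$, $\Delta=9\Delta_j$ and $x_j=6\sqrt{15(j+1)H\Delta_j}$. The total failure probability is at most $4\sum_je^{-(j+1)H}\le8e^{-H}$. Outside these failures, on $\mathcal G$,
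$$|\Gamma(f)|\le\sum_{j\ge0}x_j=6\sqrt{15\,bH}\,\sum_{j\ge0}\sqrt{(j+1)2^{-j}}\le150\sqrt{bH}.$$
Together with (10), this proves the lemma. □

*Proof of Theorem 4.* Let $f$ be drawn from a monotone distribution selected measurably from $\mathcal D_n$. Put $\Sigma(f)=n(L(f)+\widehat L(f))$, and let $k'$ be the number of errors of $f$ on an independent sample of size $n$.

Let $b\ge1$. If $\Sigma(f)\le b$, Chebyshev's inequality gives $|k'-nL(f)|\le\sqrt{2b}$ with conditional probability at least $1/2$. In that case $f$ makes at most $3b$ errors on the two samples together. The joint law of the samples is invariant under swaps within pairs, so Lemma 2 applies. With $C_1=\sqrt3\,C_0+\sqrt2$, it gives
$$\mathbb P\{\Sigma(f)\le b,\ n|L(f)-\widehat L(f)|>C_1\sqrt{bH}\}\le24e^{-H}\qquad(b\ge1,\ H\ge D).\tag{11}$$

Define, with the convention $0/0=0$,
$$F(f)=\frac{n^2(L(f)-\widehat L(f))^2}{2C_1^2\,\Sigma(f)}-D-2-2\lambda(\Sigma(f)).$$
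If $\Sigma\le1$, then $F<0$. If $2^{i-1}<\Sigma\le2^i$ with $i\ge1$, then $\ln i\le1+\lambda(\Sigma)$. For $t\ge0$, apply (11) with $b=2^i$ and $H=D+t+2\ln i$, and sum over $i$. This gives $\mathbb P\{F(f)>t\}\le40e^{-t}$, and hence $\mathbb E\,e^{F(f)/2}\le41$.

Use this with the truncation $T_r$ that maximises $\mathbb E_{T_r}e^{F/2}$. Monotone distributions are mixtures of truncations. So Markov's inequality shows that, with probability at least $1-\delta$, every monotone $P$ satisfies $\mathbb E_Pe^{F/2}\le41/\delta$. On this event the change of measure inequality $\mathbb E_Qh\le\mathtt{KL}[Q\|P]+\ln\mathbb E_Pe^h$ gives, for all $Q$,
$$\mathbb E_QF\le2\,\mathtt{KL}[Q\|P]+2\ln(41/\delta).$$

Put $x=nL(G_Q)$ and $y=n\widehat L(G_Q)$. The function $(x-y)^2/(x+y)$ is jointly convex and $\lambda$ is concave. By Jensen's inequality,
$$(x-y)^2\le C(x+y)\big[\mathtt{KL}[Q\|P]+D+\ln(1/\delta)+\lambda(x+y)\big].$$
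If $x\le3y$, then $\lambda(x+y)\le\lambda(y)+1$, and so $|x-y|\le C\sqrt{y\,\Xi}$. If $x>3y$, then $x-y\ge(x+y)/2$, and $\lambda(u)\le\sqrt u$ gives $x+y\le C\,\Xi$. In both cases (4) holds. □

## 5 Matching the Bounds from Below

The order in $d$ of Corollary 1 is optimal, for a standard reason. With a Gaussian reference, $Q^\infty$ is supported on empirical risk minimisers, so a bound on its gap also bounds its excess risk. If $L^*$ denotes the best risk in the class, the minimax lower bound of order $\sqrt{L^*d/n}+d/n$ then applies [25, Ch. 14].

We now treat the two less familiar features of the bound. The first is the iterated logarithm. It is necessary even in the plane, without noise, and when only the temperature is tuned.

**Theorem 5.** *Consider linear separators in $\mathbb R^2$ with a standard Gaussian reference. There are linearly separable distributions $\mu_n$ such that, with probability tending to one, some $\gamma$ satisfies*
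$$n\widehat L(G_{Q^\gamma})\ge\ln n\qquad\text{and}\qquad L(G_{Q^\gamma})-\widehat L(G_{Q^\gamma})\ge\sqrt{\widehat L(G_{Q^\gamma})\,\frac{\ln\ln n}{n}} .$$

*Proof.* The angle of $w$ is uniform. Each example is classified correctly on an open half-circle, which we are free to choose. Let $J=n^3$ and $\theta_0=0$. For $1\le j\le J$ put
$$B_j=(4n)^{J+1-j},\qquad\theta_j=\theta_{j-1}+e^{-B_j},\qquad\Theta_j=(\theta_{j-1},\theta_j).$$
Let the example $z_0$ have probability $1/2$ and be correct on $(0,\pi)$. For $1\le j\le J$, let $z_j$ have probability $1/(2J)$ and be correct on $(\theta_j-\pi,\theta_j)$. A classifier in $\Theta_j$ errs exactly on $z_1,\dots,z_{j-1}$. In particular, those in $\Theta_1$ never err.

Generate the sample from independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, mapping $U$ to $z_{\lceil2JU\rceil}$ if $U\le1/2$ and to $z_0$ otherwise. Put $m=\lfloor\sqrt n\rfloor$. With probability tending to one, no example other than $z_0$ is repeated, $z_0$ occurs at least $m$ times, and the order statistic $U_{(m)}$ is at most $1/2$.

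On this event, take $i\le m$, $j=\lceil2JU_{(i)}\rceil$ and $\gamma=2nB_j$. Classifiers in $\Theta_j$ make $i-1$ training errors, and those outside $[0,\theta_j]$ make at least $i$. Relative to $\Theta_j$, the latter have Boltzmann weight at most $2\pi e^{-B_j}$. The arc $[0,\theta_{j-1}]$ has length at most $2e^{-4nB_j}$, so its relative weight is at most
$$2e^{-4nB_j+B_j+2nB_j}\le2e^{-B_j}.$$
Thus $Q^\gamma(\Theta_j)\ge1-9e^{-4n}$. Uniformly in $i\le m$, it follows that
$$n\widehat L(G_{Q^\gamma})=i-1+o(1),\qquad nL(G_{Q^\gamma})=nU_{(i)}+o(1).$$

Represent $U_{(i)}$ as $S_i/S_{n+1}$, where $S_i$ is the $i$-th partial sum of independent standard exponential variables. Then $\max_{i\le m}|nU_{(i)}-S_i|$ is bounded in probability. The Darling–Erdős theorem [24] implies that
$$\max_{i\le m}\frac{S_i-i}{\sqrt{2i\ln\ln m}}\to1\quad\text{in probability}.$$
The same statement with $\lceil\ln n\rceil+2$ in place of $m$ shows that the maximising index exceeds $\ln n+2$ with probability tending to one. This index gives the required $\gamma$. □

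The second feature is the form of $d_\rho$. For a random consistent separator, the classical PAC-Bayes bound [2] combined with (3) has leading term $\ln(e+n\rho^2)/(n\rho^2)$. Corollary 1 replaces this logarithm by its square root. The square root is the true behaviour, and so is the intermediate term $\sqrt d/\rho$.

**Theorem 6.** *Consider linear separators with a standard Gaussian reference. For $n,d\ge2$ and $0<\rho\le1/4$,*
$$c\,\frac{d_\rho}{n}\ \le\ \sup_{\mu\text{ with margin }\rho}\mathbb E\,L(G_{Q^\infty})\ \le\ C\,\frac{d_\rho}{n}.$$

*Proof.* Since $\widehat L(G_{Q^\infty})=0$, the upper bound follows by integrating Corollary 1 over $\delta$.

For the lower bound all labels are $+1$. Put
$$r=\Big\lfloor\frac1{15\rho^2}\Big\rfloor\ge1,\qquad t=\Big\lfloor\min\Big\{\frac d{3r},\ \frac14\log_2\frac nr\Big\}\Big\rfloor,\qquad\eta=\frac{e^{-92}}3 .$$

*Case $t<16/\eta^2$.* Here $\min\{n,d\}\le Cr$. Thus $k=\min\{n,d,\lfloor\rho^{-2}\rfloor\}\ge2$ satisfies $k\ge c\,d_\rho$. Give probability $1/(2n)$ to each of the basis vectors $e_2,\dots,e_k$, and the remaining probability to $e_1$. The margin is $k^{-1/2}\ge\rho$. Each of $e_2,\dots,e_k$ is unobserved with probability at least $1/2$, and is then misclassified with probability $1/2$. The expected risk is therefore at least $(k-1)/(8n)$.

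*Case $t\ge16/\eta^2$.* Put $k=\lfloor r\eta\sqrt t/4\rfloor\ge1$. We have $r\ge\rho^{-2}/30$ and $n/r\ge e+n\rho^2$, so the definition of $t$ gives $k\ge c\,d_\rho$. Also $k\le rt\le n$ and $2+k+rt\le3rt\le d$.

We use $2+k+rt$ coordinates of $w$: two scalars $w_1,w_2$, scalars $y_1,\dots,y_k$, and blocks $v_1,\dots,v_r\in\mathbb R^t$. Write $s=w_1/\sqrt r$ and $u=w_2/\sqrt r$. The examples are specified by the inequalities under which they are classified correctly:
$$\text{(I)}\quad s+\langle\xi,v_a\rangle/\sqrt t>0\quad(a\le r,\ \xi\in\{-1,1\}^t),\qquad\quad\text{(II)}\quad u-s+y_j>0\quad(j\le k).$$
The unit vector with $(w_1,w_2)=(1,2)/\sqrt5$ has margin at least $(15r)^{-1/2}\ge\rho$. Give each example of type II probability $1/(2n)$, and spread the remainder evenly over type I.

Call a block *complete* if all of its $2^t$ examples are observed. A block is incomplete with probability at most $2^t\exp(-n/(r2^{t+1}))\le1/8$. Hence the event $\mathcal E$ that at least $r/2$ blocks are complete has probability at least $3/4$. Fix a sample in $\mathcal E$.

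We first show that the examples of type I force $s$ to be large. Apply (3), with margin $(15r)^{-1/2}$, to the family of all examples, which has at most $r2^{t+1}$ members. It shows that the consistent classifiers have volume at least $e^{-45rt}$.

If $w$ is consistent and $s\le\eta\sqrt t$, then every complete block satisfies $\|v_a\|_1\le\eta t$. For one block, this has Gaussian probability at most
$$(2\pi)^{-t/2}(2\eta t)^t/t!\le(3\eta)^t=e^{-92t}.$$
The blocks are independent under $\nu$, so
$$Q^\infty\{s\le\eta\sqrt t\}\le e^{45rt-46rt}\le1/2 .$$

We next show that the examples of type II are too few to push $u$ above $s$. Given $s$, the posterior density of $u$ is proportional to $e^{-ru^2/2}\,\Phi(u-s)^{k'}$. Here $\Phi$ is the normal distribution function, and $k'\le k$ is the number of distinct observed examples of type II. Since $\Phi'/\Phi\le2$ on $[-1,\infty)$, for $s>\eta\sqrt t$ and $u\ge s-1$ the logarithmic derivative of this density is at most
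$$-r(s-1)+2k\le r(1-\eta\sqrt t/2)\le-1 .$$
Comparing the density at $u$ and at $u+1$ gives $Q^\infty\{u\ge s\mid s\}\le1/e$. Consequently $Q^\infty\{u<s\}\ge1/4$.

If example $j$ of type II is unobserved, then $y_j$ remains an independent standard Gaussian variable under $Q^\infty$. That example is then misclassified with probability at least $1/8$. The probability that it is unobserved and that $\mathcal E$ holds is at least $1/4$. Summing over $j$ gives $\mathbb E\,L(G_{Q^\infty})\ge k/(64n)$. □

## 6 Discussion

For linear separators with the hard loss and a log-concave reference, the deterioration of the localised bounds at large $\gamma$ does not reflect the behaviour of the GC. One bound, free of $\gamma$, holds along the whole temperature path under arbitrary noise. No grid is needed, and the temperature can be chosen by any criterion.

The exponential form of the weights plays no role either. By Theorem 4, any non-increasing reweighting can be fitted to the sample and then used as the prior for an arbitrary posterior. Theorem 5 shows that the iterated logarithm in this result is already needed for the Boltzmann family.

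Theorem 6 quantifies what is lost by sampling a consistent separator instead of maximising the margin. On normalised inputs, the SVM has risk $O(\min\{d,\rho^{-2}\}/n)$ [14, 16]. When $n$ and $d$ exceed $\rho^{-2}$, the worst-case risk of the Gaussian GC is larger by a factor of order $\sqrt{\min\{d\rho^2,\ln(e+n\rho^2)\}}$. This factor is unbounded, but it grows very slowly.

These results determine rates, not numerical certificates. The constants in our proofs are very large, and at high temperature Theorem 1 can be much smaller than (4). The reference $\nu$ must be fixed in advance, the same binary loss must be used for weighting and for assessment, and the dimension-free bound requires a margin on the whole distribution. Since Theorem 4 uses only condition (1), it applies to any other model for which that noise-free inequality can be verified.

## References

[1] L. Oneto, S. Ridella, and D. Anguita. Tuning the distribution dependent prior in the PAC-Bayes framework based on empirical data. In *ESANN*, 2016.

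[2] D. A. McAllester. Some PAC-Bayesian theorems. In *COLT*, 1998.

[3] O. Catoni. *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics, 2007.

[4] G. Lever, F. Laviolette, and J. Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science*, 473:4–28, 2013.

[5] G. K. Dziugaite and D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. In *NeurIPS*, 2018.

[6] O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. In *NeurIPS*, 2020.

[7] A. Maurer. Generalization of Hamiltonian algorithms. arXiv:2405.14469, 2024.

[8] A. Maurer. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071, 2025.

[9] A. Maurer, E. Mirzaei, and M. Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. In *ICML*, 2026.

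[10] R. Livni and S. Moran. A limitation of the PAC-Bayes framework. In *NeurIPS*, 2020.

[11] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3):516–527, 2001.

[12] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. In *FOCS*, 2024.

[13] A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

[14] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[15] S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *ALT*, 2021.

[16] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[17] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

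[18] D. Haussler, M. Kearns, and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

[19] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[20] M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *Journal of Optimization Theory and Applications*, 148:257–280, 2011.

[21] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8:863–889, 2007.

[22] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[23] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

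[24] D. A. Darling and P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal*, 23:143–155, 1956.

[25] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[26] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
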